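# On the Computational Limits of Estimating Additive Noise Models in the Presence of Outcome-Dependent Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an additive noise causal model that is determined by data with outcome-dependent selection can also be recovered from those data efficiently. Consider a linear model with $d$ jointly Gaussian causes and a noise-to-signal variance ratio of at most $\sigma^2$, where $\sigma\ge1$. Let selection discard at most a fraction $\varepsilon$ of the population, and let $\sigma$ and $1/(1-\varepsilon)$ be polynomially bounded in $d$. We show that the answer is governed by $\Lambda=\varepsilon^2\sigma^2/(1-\varepsilon)$. If $\Lambda=O(\log d)$, a tuning-free estimator recovers the coefficient vector, up to a scalar, in polynomial time for every noise distribution and every selection rule. If $\Lambda/\log d\to\infty$, there are models whose coefficients can be accurately estimated from $O(d\log d)$ selected points, but for which no polynomial-time method noticeably improves on a random guess. This lower bound assumes the hardness of continuous learning with errors, and it has an unconditional counterpart for statistical query algorithms. Under the same assumption, a variant with one non-Gaussian cause conceals the direction of a strong causal effect.

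## 1 Introduction

Many samples are collected in a way that depends on the outcome under study. Income surveys have eligibility limits, and instruments fail to record extreme values. Zhang et al. (2016) investigated functional causal models under such *outcome-dependent selection bias* (OSB). They gave conditions for identifying the causal direction and the causal mechanism, with a central role for non-Gaussian noise. They also proposed two estimators for the additive noise model with OSB (ANM-OSB). Both can be trapped in local optima, and for the likelihood-based one they suggested random restarts.

This paper examines how far such estimators can be improved when the effect has many causes. We consider two questions:

- If a small selected sample determines the causal direction, can the direction be found in polynomial time?
- How much selection can be tolerated before the causal mechanism becomes computationally inaccessible?

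The first question concerns causal structure. Work on structure learning under selection, from Zhang et al. (2016) to the score-based approach of Qiu et al. (2026), looks for asymmetries that survive selection. We give an example in which an asymmetry survives and is large, but no efficient procedure can find it under a standard cryptographic assumption.

The second question is connected to truncated regression. For Gaussian noise, polynomial-time algorithms exist when the selected set is known (Daskalakis et al., 2019) or is an unknown union of intervals (Kouridakis et al., 2026). The latter work allows sub-Gaussian covariates and recovers the whole coefficient vector. On the negative side, Diakonikolas et al. (2024) proved statistical query lower bounds for a Gaussian truncated to an unknown high-dimensional set. Diakonikolas et al. (2025) used lattice-valued noise to obtain a polynomial information-computation tradeoff for linear regression without selection.

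In our examples the selected set is a *known interval of one observed variable*, the unselected problem is solved by least squares, and the gap is superpolynomial. To our knowledge, neither such a gap nor the threshold at which it appears has been established before. The matching upper bound requires Gaussian causes, but places no restriction on the shape of the noise or of the selection rule.

Section 2 gives the setting and the basic construction. Sections 3 and 4 contain the lower bounds for the direction and for the mechanism. Section 5 presents the estimator and the resulting threshold. The proofs are in the Supplementary Material, which follows the references.

## 2 Outcome-Dependent Selection and Computation

Let $S$ indicate whether a unit enters the sample. For $d\ge2$, $\sigma\ge1$ and $0<\varepsilon<1$, let $\mathcal M(d,\sigma,\varepsilon)$ be the class of models

$$Y=w^\top X+E,\qquad X\sim N(\mu,\Sigma),\qquad P(S=1\mid X,Y)=s(Y),\tag{1}$$

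in which $\Sigma$ is nonsingular, $E$ is independent of $X$, $s$ is measurable, and

$$\operatorname{Var}(w^\top X)=1,\qquad \operatorname{Var}(E)\le\sigma^2,\qquad P(S=1)\ge\alpha\triangleq1-\varepsilon .$$

The first condition only fixes the unit of $Y$. We observe i.i.d. draws of $(X,Y)$ given $S=1$. Define

$$\Lambda\triangleq\frac{\varepsilon^2\sigma^2}{1-\varepsilon}.$$

With Gaussian noise, selection can disguise the scale of the mechanism (Zhang et al., 2016, Theorem 2b). We therefore ask for $w$ only up to a nonzero factor. We score an estimate $\hat w$ by $R^2(\hat w)$, the squared population correlation between $\hat w^\top X$ and $w^\top X$. When $\Sigma=I$, a random guess has expected score $1/d$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\phi_d$ for the standard normal density on $\mathbb R^d$, and $|\cdot|$ for the Lebesgue measure of a set. In asymptotic statements, $\sigma$ and $\varepsilon$ are efficiently computable functions of $d$, and $\sigma$ and $1/\alpha$ are polynomially bounded. *Negligible* means smaller than every inverse polynomial in $d$. We ignore the rounding of real numbers.

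**A Hard Testing Problem** Let $m=\lceil\sqrt d\,\rceil$ and

$$k(t)=\sum_{j\in\mathbb Z}a_je^{2\pi ijmt},\qquad a_j=e^{-9\pi j^2/16}.$$

This function is even, has period $1/m$ and mean $1$, and takes values in $[1/2,3/2]$. For a unit vector $w$ and an interval $W$ with integer endpoints, define the densities

$$Q_0(x,y)=\phi_d(x)\frac{1_W(y)}{|W|},\qquad Q_w(x,y)=Q_0(x,y)\,k(y-w^\top x).\tag{2}$$

Under both, $X$ is standard normal.

**Assumption A.** *For $w$ uniform on the unit sphere, every polynomial-time algorithm has negligible advantage in distinguishing i.i.d. samples of $Q_w$ from i.i.d. samples of $Q_0$.*

This is the continuous learning with errors (CLWE) assumption of Bruna et al. (2021), with their parameters set to $\beta=3/4$ and $\gamma=\sqrt{2\pi}\,m$. The map $(x,y)\mapsto(x/\sqrt{2\pi},\,my\bmod1)$ turns (2) into their two distributions, and choosing a uniform preimage reverses it. In particular, the choice of $W$ is immaterial.

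Bruna et al. supported the assumption by a reduction. For $0<\beta<1$, $\gamma\ge2\sqrt d$ and polynomially bounded $\gamma/\beta$, an efficient CLWE algorithm yields efficient quantum algorithms for the worst-case lattice problems GapSVP and SIVP with approximation factor $\tilde O(d/\beta)$.

**How Selection Hides a Trend** Suppose that the noise density is flat over a long interval. For outcomes well inside that interval, the likelihood is almost unaffected by $w^\top x$. Hence nearly all the information used by least squares comes from outcomes near the two ends, and selection can remove them. Multiplying the density by $k$ puts information back, but only in the form (2).

To make this precise, let $G\sim N(0,1)$. For a positive integer $L$, put

$$q(e)=\frac{k(e)\,P(|e+G|\le L)}{2L}.\tag{3}$$

Take $X\sim N(0,I)$ and $s=1_W$, with $p_E$ and $W$ as in Table 1. In both rows $p_E$ is positive, symmetric and analytic. Let $P_w$ be the distribution of the selected data.

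Table 1: Parameters of the construction.

| Case | $L$ | $r$ | $p_E$ | $W$ |
|---|---|---|---|---|
| $\alpha\ge1/8$ | $\lfloor\sigma\rfloor$ | $\lfloor\varepsilon L/3\rfloor$ | $q$ | $[-L+r,\,L-r]$ |
| $\alpha<1/8$ | $\lfloor\sigma/\sqrt{8\alpha}\rfloor$ | $\lfloor L/4\rfloor$ | $8\alpha q+(1-8\alpha)N(0,\frac14)$ | $[r,\,L-r]$ |

**Lemma 1** *If $\Lambda\ge C$, then for every unit vector $w$ this model belongs to $\mathcal M(d,\sigma,\varepsilon)$, and the total variation distance between $P_w$ and $Q_w$ is at most $e^{-c\Lambda}$. The same holds if $k$ is replaced in (2) and (3) by $1+\zeta(k-1)$, for any $\zeta\in[0,1]$.*

Both ingredients have precedents. Rejecting outputs near a boundary in order to hide a secret is the idea behind the signature scheme of Lyubashevsky (2009). Periodic functions of a projection are a known source of hardness (Shamir, 2018; Song et al., 2021). Here the mechanism is linear, and the periodicity lies in the noise.

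## 3 Hardness of Finding the Causal Direction

Suppose that we observe two scalar variables $A$ and $B$, together with covariates $X\sim N(0,I)$, and wish to orient the edge between $A$ and $B$. Take $L$, $r$ and $W$ from the first row of Table 1. In the forward model, $A$ is uniform on $W$, the noise has density $q$, the variables $A,X,E$ are independent, and

$$B=g(A)+w^\top X+E,\qquad g(a)=\frac r2\cos\frac{2\pi a}{|W|},\qquad S=1_W(B).\tag{4}$$

The reverse model exchanges the roles of $A$ and $B$. Denote the selected distributions by $P_w^\to$ and $P_w^\leftarrow$.

**Theorem 2** *Fix $\varepsilon\in(0,1/2]$, and let $\sigma^2/\log d\to\infty$. For large $d$, model (4) discards at most a fraction $\varepsilon$ of the population, and $g(A)$ accounts for at least a fraction $c\varepsilon^2$ of the population variance of $B$. Moreover:*

*a) There is a test that uses $Cd\log d$ selected points and returns the correct direction with probability at least $1-1/d$, under each $P_w^\to$ and each $P_w^\leftarrow$.*

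*b) Let Assumption A hold and let $w$ be uniform. Then polynomial-time algorithms have negligible advantage in distinguishing $P_w^\to$ from $P_w^\leftarrow$. The same is true of distinguishing either one from the distribution in which $X\sim N(0,I)$, $A$ and $B$ are uniform on $W$, and all three are independent.*

The effect of $A$ on $B$ does not weaken as $d$ grows. Nevertheless, after trimming at most one percent of the outcomes, say, an efficient procedure can neither orient it nor detect it.

## 4 Hardness of Recovering the ANM-OSB Model

We now return to the linear model (1), with the direction given. Without selection, least squares attains any fixed accuracy from $O(\sigma^2d)$ points.

### 4.1 General Results

Besides polynomial-time algorithms, we consider *statistical query* algorithms (Kearns, 1998). Such an algorithm adaptively chooses functions $h(x,y)\in[-1,1]$ and receives their expectations up to an additive error, called the tolerance.

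**Theorem 3** *Let $\Lambda\ge C$, and let the data follow $P_w$. In b) and c), $w$ is uniform on the unit sphere, and the algorithm may know $p_X$, $p_E$ and $s$.*

*a) There is an estimator that uses $Cd\log d$ selected points and satisfies $\mathbb ER^2(\hat w)\ge1-2/d$ for every $w$.*

*b) Suppose that a statistical query algorithm makes at most $e^{d/64}$ queries, each with tolerance at least $2e^{-c\Lambda}+e^{-d/64}$. Then there are valid answers under which $\mathbb ER^2(\hat w)\le1/d+2e^{-d/64}$.*

*c) Suppose that Assumption A holds and $\Lambda/\log d\to\infty$. Then $|\mathbb ER^2(\hat w)-1/d|$ is negligible for every polynomial-time estimator.*

Part c) covers maximum likelihood and score matching with any polynomial-time optimizer and any polynomial number of restarts. By part a), their failure on these models is not due to a lack of information.

### 4.2 When Only the Largest Outcomes Are Dropped

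One of the simulations of Zhang et al. (2016) removes the largest tenth of the outcomes. Selection of this form already suffices if the mean of $X$ is unknown. The reason is the exponential indeterminacy described in their Theorem 2a. A factor $e^{\eta(y-w^\top x)}$ in the noise density splits into a function of $y$ and a function of $x$, and the latter can be cancelled by a shift in the mean of $X$.

**Proposition 4** *Let $\varepsilon\le1/2$ and $\Lambda\ge C$. Put $\eta=2/\sigma$ and $r=\lfloor\varepsilon\sigma/12\rfloor$. For unit vectors $w$, the models with*

$$X\sim N(\eta w,I),\qquad p_E(e)\propto k(e)\,e^{\eta e}P(e+G\le0),\qquad s(y)=1\{y\le-r\}$$

*belong to $\mathcal M(d,\sigma,\varepsilon)$. They satisfy conclusions a) and c) of Theorem 3, provided that the algorithm is not given the mean of $X$.*

### 4.3 With Further Constraints

Bounding finitely many derivatives of the noise density does not remove the difficulty. Fix $j$, take $\zeta=m^{-j}$ in Lemma 1, and let $\Lambda/\log d\to\infty$. The first $j$ derivatives of $p_E$ are then bounded uniformly in $d$. Theorem 3c) still holds, and for large $d$ so does Theorem 3a), with the polynomial sample size $C\zeta^{-2}d\log d$ (see S4).

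At the extreme $\zeta=0$, the information itself disappears. Every $P_w$ is then within $e^{-c\Lambda}$ of $Q_0$. Hence, for uniform $w$, *any* estimator based on $n$ points satisfies

$$\mathbb ER^2(\hat w)\le1/d+ne^{-c\Lambda}.\tag{5}$$

## 5 Estimation of Linear ANM-OSB

One might expect a more elaborate noise density, combined with a fragmented selection rule, to hide $w$ while discarding far fewer units. We now show that this is impossible.

### 5.1 The Signal That Survives Selection

Let $T=w^\top(X-\mu)$, and let $p$ be the population density of $Y$. Selection does not alter the inverse regression $\mathbb E[T\mid Y=y]=-p'(y)/p(y)$. To hide the trend, it must therefore retain only outcomes at which $p'/p$ is nearly constant. The following inequality limits how many such outcomes there can be.

**Lemma 5** *Let $p$ be the density of $Y=T+E$, where $T\sim N(0,1)$ is independent of $E$ and $\operatorname{Var}(E)\le\sigma^2$. For any $\lambda\in\mathbb R$, put $F=(p'+\lambda p)/(1+|\lambda|)$. There is an absolute constant $C_0$ such that, whenever $\ell\ge C_0(\Lambda+\log2\sigma)$,*

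$$P\big(|F(Y)|\le e^{-\ell}\big)\le1-\varepsilon .$$

### 5.2 Regression on a Dichotomized Outcome

Let $\bar X$ and $\hat\Sigma$ be the mean and covariance of the selected values of $X$. Define

$$\hat M(\xi)=\frac1n\sum_{i=1}^n(X_i-\bar X)1\{Y_i\le\xi\},\qquad\hat\xi\in\arg\max_\xi\,\hat M(\xi)^\top\hat\Sigma^{-1}\hat M(\xi),\qquad\hat w=\hat\Sigma^{-1}\hat M(\hat\xi).\tag{6}$$

In words, we regress $1\{Y\le\xi\}$ on $X$ and keep the threshold with the largest explained variance. This takes $O(nd^2+n\log n)$ operations. The estimator is a variant of sliced inverse regression (Li, 1991) and cumulative slicing (Zhu et al., 2010). Such methods need the inverse regression to vary, and Lemma 5 supplies a uniform lower bound on that variation.

**Theorem 6** *For every model in $\mathcal M(d,\sigma,\varepsilon)$ and every $n>d$, the estimator (6) satisfies*

$$\mathbb E\sqrt{1-R^2(\hat w)}\ \le\ (2\sigma)^C\,e^{C\Lambda}\sqrt{d/n}.$$

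The estimator needs no knowledge of $\mu$, $\Sigma$, $\sigma$, $\varepsilon$, the noise distribution or $s$. It uses only the ordering of the outcomes. The theorem therefore also covers the post-nonlinear model $Y=f_2(w^\top X+E)$ with an unknown strictly monotone $f_2$. By (5), the exponential dependence on $\Lambda$ cannot be avoided.

Combining Theorems 3 and 6 locates the threshold.

**Corollary 7** *Let $\sigma$ and $1/(1-\varepsilon)$ be polynomially bounded in $d$.*

*a) If $\Lambda=O(\log d)$, then for each fixed $j$, a polynomial-time estimator attains $\mathbb ER^2\ge1-d^{-j}$ throughout $\mathcal M(d,\sigma,\varepsilon)$.*

*b) If $\Lambda/\log d\to\infty$ and Assumption A holds, then for large $d$ the class contains a family on which $O(d\log d)$ points suffice for $\mathbb ER^2\ge1-2/d$, while every polynomial-time estimator has average score negligibly different from $1/d$.*

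Thus, when a fixed fraction of the population is discarded, the threshold lies at $\sigma^2\asymp\log d$. When $\sigma$ is fixed, it lies at a retained fraction of order $1/\log d$.

## 6 Conclusion and Discussions

Outcome-dependent selection can leave a causal model well determined by a small sample and still, under Assumption A, put it beyond the reach of efficient estimation. For linear models with Gaussian causes, this happens once $\Lambda$ grows faster than $\log d$. It cannot happen when $\Lambda=O(\log d)$, as far as the coefficient vector up to a scalar is concerned.

Several questions remain. First, our lower bounds are asymptotic in the number of causes, so they do not explain the local optima that Zhang et al. (2016) observed with a single cause. Second, we have not determined the best constant in the exponent or the best power of $\sigma$ in Theorem 6. Third, the hard noise densities oscillate. It would be useful to know whether a shape constraint such as log-concavity excludes a computational gap at every value of $\Lambda$.

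## References

Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. In *Proceedings of STOC*, 2021.

Daskalakis, C., Gouleakis, T., Tzamos, C., and Zampetakis, M. Computationally and statistically efficient truncated regression. In *Proceedings of COLT*, 2019.

Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. Statistical query lower bounds for learning truncated Gaussians. In *Proceedings of COLT*, 2024.

Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J., and Pensia, A. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64, 2017.

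Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

Kouridakis, A., Mehrotra, A., Kalavasis, A., and Caramanis, C. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534, 2026.

Levin, B. Ya. *Lectures on Entire Functions*. American Mathematical Society, 1996.

Li, K.-C. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 1991.

Lyubashevsky, V. Fiat-Shamir with aborts: Applications to lattice and factoring-based signatures. In *Proceedings of ASIACRYPT*, 2009.

Qiu, Y., Montagna, F., Huang, S., and Locatello, F. Causal discovery under hard selection bias: A new robust score-matching approach. arXiv:2610.18075, 2026.

Shamir, O. Distribution-specific hardness of learning neural networks. *Journal of Machine Learning Research*, 19, 2018.

Song, M. J., Zadik, I., and Bruna, J. On the cryptographic hardness of learning single periodic neurons. In *Proceedings of NeurIPS*, 2021.

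Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Zhang, K., Zhang, J., Huang, B., Schölkopf, B., and Glymour, C. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. In *Proceedings of UAI*, 2016.

Zhu, L.-P., Zhu, L.-X., and Feng, Z.-H. Dimension reduction in regressions through cumulative slicing estimation. *Journal of the American Statistical Association*, 105, 2010.

## Supplementary Material

We write $Qh$ for the expectation of $h$ under $Q$. In S1–S5, $T=w^\top X$, and $G$ is a standard normal variable independent of everything else. We repeatedly use the fact that conditioning on an event of probability at least $1-\delta$ moves a distribution by at most $\delta$ in total variation.

### S1. Proof of Lemma 1

We use only that $k$ is even and $1$-periodic, has mean $1$, and satisfies $0<k\le3/2$. The proof therefore covers every $\zeta$. When $\Lambda\ge C$, both rows of Table 1 give $r^2\ge c\Lambda$, so we may assume $r\ge4$.

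Since $L$ is an integer, $\int q=\frac1{2L}\mathbb E\int_{-L-G}^{L-G}k=1$. Let $U$ be uniform on $[-L,L]$. Then $q$ is at most $3/2$ times the density of $U+G$, so its variance is at most $\frac32(L^2/3+1)\le\frac34L^2$.

If the noise has density $q$, the sub-probability density of the selected units is

$$\phi_d(x)\,q(y-w^\top x)\,1_W(y)=\frac{|W|}{2L}\,Q_w(x,y)\,P(|y-w^\top x+G|\le L).\tag{7}$$

After normalization, this is $Q_w$ conditioned on the event $|Y-T+G|\le L$. Under $Q_w$ we have $|Y|\le L-r$ and $T\sim N(0,1)$. The event therefore fails with probability at most $P(|G-T|>r)\le2e^{-r^2/4}$.

*Case $\alpha\ge1/8$.* The bounds on variance and total variation follow from the above. The discarded fraction is at most

$$\tfrac32P(|U+G+T|>L-r)\le\frac32\cdot\frac{r+\mathbb E|G+T|}{L}\le\frac32\cdot\frac{r+2}L\le\frac{3r}L\le\varepsilon.\tag{8}$$

*Case $\alpha<1/8$.* The noise variance is at most $8\alpha\cdot\frac34L^2+\frac14\le\sigma^2$. Since $|W|\ge L/2$, (7) shows that the retained fraction is at least $8\alpha\cdot\frac14(1-2e^{-r^2/4})\ge\alpha$.

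The normal component of $p_E$ contributes selected mass at most $P(N(0,5/4)\ge r)\le e^{-2r^2/5}$. Because $1/\alpha\le Cr^2$, its share of the selected distribution is at most $Cr^2e^{-2r^2/5}$. The total variation distance is thus at most $2e^{-r^2/4}+Cr^2e^{-2r^2/5}\le e^{-c\Lambda}$. ∎

### S2. An Exhaustive Search

Let $\mathcal U$ be a $1/(20m)$-net of the unit sphere with at most $(60m)^d$ points. For $u\in\mathcal U$, put $h_u(x,y)=\cos(2\pi m(y-u^\top x))$. Under $Q_w$ we have $\mathbb E[e^{2\pi imY}\mid X]=a_1e^{2\pi imT}$, and hence

$$Q_wh_u=a_1\exp(-2\pi^2m^2\|u-w\|^2),\qquad a_1=0.1708\ldots\tag{9}$$

This exceeds $0.16$ at the net point nearest to $w$. It is below $0.01$ when $\|u-w\|\ge1/m$.

Now take any $[-1,1]$-valued functions indexed by $\mathcal U$. Suppose that we have $Cd\log d$ points from a distribution within total variation $0.01$ of some $Q$. Hoeffding's inequality and a union bound give:

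(∗) With probability at least $1-1/d$, all the sample averages are within $0.07$ of their expectations under $Q$.

### S3. Proof of Theorem 2

Since $|g|\le r/2$, the argument of (8) bounds the discarded fraction by $\frac32(\frac32r+2)/L\le3r/L\le\varepsilon$. Also, $\operatorname{Var}g(A)=r^2/8\ge c\varepsilon^2\sigma^2$, whereas $\operatorname{Var}B\le3\sigma^2$.

As in (7), $P_w^\to$ is obtained from

$$Q_w^\to(x,a,b)=\phi_d(x)\,k(b-g(a)-w^\top x)\,1_W(a)1_W(b)/|W|^2$$

by conditioning on an event that fails with probability at most $P(|G-T|>r/2)\le2e^{-r^2/16}$. This is negligible. Define $Q_w^\leftarrow$ by exchanging $a$ and $b$.

a) Consider the functions $h_u(x,b-g(a))$. Under $Q_w^\to$ their expectations are given by (9).

Under $Q_w^\leftarrow$, expand $k(a-g(b)-w^\top x)$ in its Fourier series. The $j$th term of the expectation has modulus at most

$$a_j\left|\frac1{|W|}\int_We^{2\pi im(ja-g(a))}da\right|\cdot\left|\frac1{|W|}\int_We^{2\pi im(b-jg(b))}db\right|.$$

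For $j=0$ the second integral vanishes. For $j\ne0$, note that $r\le L/6$ gives $|W|\ge10r$. Hence $|g'|\le1/2$ and $\int_W|g''|\le2$. Since $|j-g'|\ge1/2$, integration by parts bounds the first integral by $C/m$.

All the expectations under $Q_w^\leftarrow$ therefore have modulus at most $C/(m|W|)$, which is below $0.01$ for large $d$. By (∗), it suffices to answer $A\to B$ exactly when the largest sample average exceeds $0.085$.

b) Given $(X,Y)$, draw $A$ uniformly from $W$. Let $B\in W$ be congruent to $Y+g(A)$ modulo $|W|$. Since $|W|$ is a period of $k$, this maps $Q_w$ to $Q_w^\to$. It maps $Q_0$ to the product distribution in the statement.

By Assumption A, $Q_w^\to$ is indistinguishable from that product distribution, and hence so is $P_w^\to$. The product distribution is symmetric in $A$ and $B$, so the same holds for $P_w^\leftarrow$. The triangle inequality completes the proof. ∎

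### S4. Proof of Theorem 3

Here $\Sigma=I$. We normalize $\hat w$ to unit length, so that $R^2(\hat w)=(\hat w^\top w)^2$.

a) Let $\hat w$ maximize the sample average of $h_u$ over $\mathcal U$. By Lemma 1, (9) and (∗), we have $\|\hat w-w\|\le1/m$ with probability at least $1-1/d$. On that event $R^2\ge1-1/d$.

b) We use the standard pairwise correlation method (Feldman et al., 2017). Put $D_w(x,y)=k(y-w^\top x)-1$. Then

$$K(w,w')\triangleq Q_0(D_wD_{w'})=\sum_{j\ne0}a_j^2e^{-2\pi^2j^2m^2\|w-w'\|^2}\le e^{-d\|w-w'\|^2}.$$

For independent uniform $w,w'$, the spherical cap bound gives $P(w^\top w'\ge1/2)\le e^{-d/8}$ (Ball, 1997, Lemma 2.2). Hence $\mathbb EK^2\le e^{-d/8}+e^{-2d}$.

Fix a query $h$. Let $\Delta(w)=Q_wh-Q_0h=Q_0(hD_w)$ and $V=\mathbb E\Delta(w)^2$. Two applications of the Cauchy–Schwarz inequality give

$$V^2=\Big(Q_0\big(h\,\mathbb E_w[\Delta(w)D_w]\big)\Big)^2\le\mathbb E[\Delta(w)\Delta(w')K(w,w')]\le V(\mathbb EK^2)^{1/2}.$$

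Thus $V\le2e^{-d/16}$, and $P(|\Delta(w)|>e^{-d/64})\le2e^{-d/32}$.

Answer each query by $Q_0h$ whenever that is valid, and by $P_wh$ otherwise. Fix the algorithm's random seed, and consider the run in which all answers are $Q_0h$. Its queries and output do not depend on $w$, so its expected score is $1/d$. By Lemma 1 and a union bound, the actual run coincides with it except with probability at most $2e^{-d/64}$.

c) By Lemma 1, replacing polynomially many draws from $P_w$ by draws from $Q_w$ changes the expected score negligibly. Let $\nu$ be the estimator's expected score on $Q_w$, averaged over $w$.

Construct a test as follows. Take two independent samples. In each, apply an independent uniformly random orthogonal matrix to the $x$-values, run the estimator, and apply the inverse matrix to its output. Call the results $\hat w_1$ and $\hat w_2$, and accept with probability $(\hat w_1^\top\hat w_2)^2$.

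Under $Q_0$ the two vectors are independent and uniform, so the test accepts with probability $1/d$. Under $Q_w$, given $w$, they are i.i.d., and their distribution is invariant under orthogonal maps that fix $w$. Their second moment matrix is therefore

$$\Gamma=\nu\,ww^\top+\frac{1-\nu}{d-1}(I-ww^\top).$$

The acceptance probability is $\operatorname{tr}\Gamma^2=\frac1d+\frac d{d-1}(\nu-\frac1d)^2$. Assumption A forces $|\nu-1/d|$ to be negligible. ∎

For the variant in Section 4.3, $Q_w$ becomes $\zeta Q_w+(1-\zeta)Q_0$. This can be simulated from $Q_w$ by redrawing $Y$ uniformly with probability $1-\zeta$, so c) carries over. Since $Q_0h_u=0$, the expectations (9) are multiplied by $\zeta$. The proof of a) then applies with $C\zeta^{-2}d\log d$ points as soon as $e^{-c\Lambda}\le\zeta/100$.

### S5. Proof of Proposition 4

The condition $\Lambda\ge C$ makes $\sigma$ and $r$ large, with $r^2\ge c\Lambda$. Let $H$ be exponential with rate $\eta$, and let $G'\sim N(\eta,1)$ be independent of $H$. The density of $G'-H$ is proportional to $e^{\eta e}P(e+G\le0)$. Since $1/2\le k\le3/2$, the density $p_E$ is at most three times this density. Consequently $\operatorname{Var}E\le3(1+\eta^{-2})\le\sigma^2$, and

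$$P(Y>-r)\le3P(H<r+T+G')\le3\eta\big(r+\mathbb E|T+G'|\big)\le6\eta r\le\varepsilon.$$

Because $\phi_d(x-\eta w)\propto\phi_d(x)e^{\eta w^\top x}$, the selected distribution is

$$Q'_w(x,y)\propto\phi_d(x)\,e^{\eta y}\,k(y-w^\top x)\,1\{y\le-r\}$$

conditioned on $Y-T+G\le0$. Under $Q'_w$ the density of $X$ is at most $3\phi_d$. The event therefore fails with probability at most $3e^{-r^2/4}$.

We can simulate $Q'_w$ without knowing $w$. Draw from $Q_w$ with $W=[-r-1,-r]$, and accept with probability $e^{\eta(Y+r)}\ge e^{-\eta}$. Then subtract from $Y$ an independent integer $J\ge0$ with $P(J=j)\propto e^{-\eta j}$. Hence an efficient estimator for the present models gives one for $Q_w$ with negligibly different score, and c) follows from S4.

The same simulation shows that the distribution of $(X,Y\bmod1)$ in the selected data is within $\eta+3e^{-r^2/4}\le0.01$ of its distribution under $Q_w$. The functions $h_u$ depend only on this pair, so the proof of a) also applies. ∎

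### S6. Proof of Lemma 5

We need a form of Cartan's classical estimate on the small values of an analytic function (see Levin, 1996). We include a proof.

**Lemma 8** *Let $F$ be entire with $|F(z)|\le e^{(\operatorname{Im}z)^2}$. Suppose that $|F(b)|\ge\tau$ for some real $b$ and some $\tau\in(0,1)$. Then for all $\rho,\ell>0$,*

$$\big|\{y\in[b-\rho,b]:|F(y)|\le e^{-\ell}\}\big|\le\rho\,\theta(\rho),\qquad\theta(\rho)\triangleq32\exp\Big(-\frac{\ell}{48\rho^2+3\log(1/\tau)}\Big).$$

*Proof.* Put $f(z)=e^{-16\rho^2}F(b+4\rho z)$ and $K=16\rho^2+\log(1/\tau)$. Then $|f|\le1$ on the unit disc and $|f(0)|\ge e^{-K}$. By the Poisson–Jensen formula,

$$-\log|f(z)|=H(z)+\sum_j\log\left|\frac{1-\bar z_jz}{z-z_j}\right|,$$

where $H\ge0$ is harmonic and the $z_j$ are the zeros in the open disc, with multiplicity. Every term is nonnegative.

Let $z_1,\dots,z_n$ be the zeros with $|z_j|<1/2$. Evaluating at $0$ gives $n\le K/\log2\le3K/2$. The remaining terms, including $H$, sum to a nonnegative harmonic function on $|z|<1/2$ whose value at $0$ is at most $K$. By Harnack's inequality, this sum is at most $3K$ on $|z|\le1/4$. For real $|x|\le1/4$ it follows that

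$$|f(x)|^{-1/(3K)}\le e\prod_{j=1}^n\Big(\frac2{|x-z_j|}\Big)^{1/(2n)}\le\frac en\sum_{j=1}^n\Big(\frac2{|x-z_j|}\Big)^{1/2},$$

where the bound is read as $e$ if $n=0$. Its integral over $[-1/4,1/4]$ is at most $2\sqrt2\,e<8$. Since $|f(x)|\le|F(b+4\rho x)|$, Markov's inequality and the substitution $y=b+4\rho x$ give the claim. ∎

*Step 1: Preliminaries.* Considering $\varepsilon\le1/2$ and $\varepsilon>1/2$ separately shows that

$$1/\alpha\le2+4\Lambda.\tag{10}$$

Replacing $Y$ by $-Y$ if necessary, assume $\lambda\le0$. Then $F$ is a convex combination of $p'$ and $-p$.

The function $p(z)=\mathbb E\phi_1(z-E)$ is entire. For real $x$ and $y$ we have $|\phi_1(x+iy)|=\phi_1(x)e^{y^2/2}$ and

$$|\phi_1'(x+iy)|\le(|x|+|y|)\phi_1(x)e^{y^2/2}\le e^{y^2}.$$

Thus $F$ satisfies the growth condition of Lemma 8. Set

$$t_0=\frac{\alpha^{3/2}}{125\sigma},\qquad\tau=\frac{t_0^2}8,\qquad N=\{y:|F(y)|\le e^{-\ell}\}.$$

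By (10), $\log(1/\tau)\le C\log(2\sigma/\alpha)\le C(\Lambda+\log2\sigma)$. Hence $e^{-\ell}<\tau$ if $C_0$ is large.

A set of measure $\rho$ has second moment at least $\rho^3/12$ about any point. Since $\operatorname{Var}Y\le2\sigma^2$, this gives

$$|\{p\ge t/2\}|\le\bar\rho(t)\triangleq(48\sigma^2/t)^{1/3}.$$

We also have $\int_0^{t_0}\bar\rho(t)dt\le6(\sigma t_0)^{2/3}\le\alpha/4$. Integrating over the levels of $p$, we obtain

$$P(Y\in N)\le\frac\alpha4+\int_{t_0}^\infty|N\cap\{p>t\}|\,dt,\qquad\int_0^\infty|\{p\ge t/2\}|\,dt=2.\tag{11}$$

*Step 2: A covering of each level set.* Fix $t\ge t_0$. At any point where $p'\le-\tau$ and $p\ge\tau$, we have $F\le-\tau$. Hence $N\cap\{p>t\}$ lies in the open set $\{p'>-\tau\}$.

Let $J$ be a component of that open set containing a point $y$ with $p(y)>t$, and let $b=\sup J$. If $b\ge y+4/t_0$, then $p\ge t_0/2$ on an interval of length $4/t_0$, which is impossible for a density. Therefore $b<y+4/t_0$, and $p\ge p(y)-t_0/2\ge t/2$ on $[y,b]$. At the endpoint, $p'(b)=-\tau$ and $p(b)\ge\tau$, so $|F(b)|\ge\tau$.

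To each such $J$ assign the interval $(\inf(J\cap\{p>t\}),\ \sup J)$, and call these the *intervals of level $t$*. They are disjoint, they cover $N\cap\{p>t\}$, and they lie in $\{p\ge t/2\}$. Lemma 8 applies at the right endpoint of each. Since $\theta$ is increasing, if they all have length at most $\rho$, then

$$|N\cap\{p>t\}|\le\theta(\rho)\,|\{p\ge t/2\}|.\tag{12}$$

*Step 3: The case $\alpha\ge1/2$.* Let $r_0=4\varepsilon/t_0$. Then $r_0^2\le C\Lambda$, so $\theta(r_0)\le1/8$ if $C_0$ is large.

If every interval of every level $t\ge t_0$ has length at most $r_0$, then (11) and (12) give $P(Y\in N)\le\alpha/4+1/4\le\alpha$.

Otherwise some interval is longer than $r_0$. Apply Lemma 8 to its final segment of length $r_0$. At least $7/8$ of this segment lies outside $N$, and $p\ge t_0/2$ on it. Therefore $P(Y\notin N)\ge\frac7{16}r_0t_0\ge\varepsilon$.

*Step 4: The case $\alpha<1/2$.* Put $u=\sigma^2/\alpha\ge2$. Then $\ell\ge C_0u/4$ and $\log(1/\tau)\le C\log u$. Inequality (12) always holds with $\rho=\bar\rho(t)$, and

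$$\theta(\rho)\le32e^{-\ell/(96\rho^2)}+32e^{-\ell/(6\log(1/\tau))}.$$

The substitution $t=48\sigma^2/\rho^3$ gives

$$\int_0^\infty\bar\rho(t)\,e^{-\ell/(96\bar\rho(t)^2)}dt=144\sigma^2\int_0^\infty\rho^{-3}e^{-\ell/(96\rho^2)}d\rho=\frac{6912\,\sigma^2}\ell.$$

Using (11) and $u/\log u\ge\log u$, we conclude that

$$P(Y\in N)\le\frac\alpha4+\frac{C\alpha}{C_0}+64\,u^{-cC_0}.$$

Since $u\ge2$ and $1/u\le\alpha$, this is at most $\alpha$ when $C_0$ is large. ∎

### S7. Proof of Theorem 6

Let $T=w^\top(X-\mu)$, and absorb $w^\top\mu$ into $E$. Write $\mathbb E_S$ for expectation given $S=1$. Define

$$\lambda=\mathbb E_ST,\qquad\kappa(\xi)=\mathbb E_S[(T-\lambda)1\{Y\le\xi\}],\qquad\kappa^*=\sup_\xi|\kappa(\xi)|.$$

*Step 1: A lower bound on $\kappa^*$.* Let $F$ be as in Lemma 5, with this $\lambda$. Since $S$ is independent of $T$ given $Y$,

$$\mathbb E_S[\lambda-T\mid Y]=\lambda+\frac{p'(Y)}{p(Y)}=(1+|\lambda|)\frac{F(Y)}{p(Y)}.$$

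Furthermore, $p\le1$, $F(y)=-\int F'(\xi)1\{y\le\xi\}d\xi$, and $\|F'\|_1\le\max(\|\phi_1'\|_1,\|\phi_1''\|_1)\le1$. Hence

$$\mathbb E_SF(Y)^2\le\mathbb E_S[(\lambda-T)F(Y)]=\int F'(\xi)\kappa(\xi)\,d\xi\le\kappa^*.\tag{13}$$

Apply Lemma 5 with $\alpha$ replaced by $\alpha(1-\frac1{2\sigma})$. This replaces $\Lambda$ by at most $4\Lambda+1$, so we may take $\ell=C(\Lambda+\log2\sigma)$. Dividing by $P(S=1)\ge\alpha$, we find that $|F(Y)|>e^{-\ell}$ has probability at least $1/(2\sigma)$ given $S=1$. By (13),

$$\kappa^*\ge e^{-2\ell}/(2\sigma)\ge(2\sigma)^{-C}e^{-C\Lambda}.\tag{14}$$

*Step 2: Sampling error.* In suitable linear coordinates, $X-\mu$ is $(T,X_\perp)$, where $X_\perp\sim N(0,I_{d-1})$ is independent of $(T,Y,S)$. Given $S=1$, the density of $T$ is at most $\phi_1/\alpha$. A density bounded by $D$ has variance at least $1/(12D^2)$. The selected variance $v$ of $T$ therefore satisfies $\alpha^2/2\le v\le1/\alpha$.

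The estimator (6) is affine equivariant, so we may compute it from

$$Z=\big((T-\lambda)/\sqrt v,\ X_\perp\big).$$

Given $S=1$, this vector is centered and isotropic, with sub-Gaussian norm at most $C\alpha^{-2}$. The vector $M(\xi)=\mathbb E_S[Z1\{Y\le\xi\}]$ lies on the first coordinate axis, and

$$M^*\triangleq\sup_\xi\|M(\xi)\|=\kappa^*/\sqrt v\ge\sqrt\alpha\,\kappa^*.$$

Let $\Delta_1=\sup_\xi\|\hat M(\xi)-M(\xi)\|$ and $\Delta_2=\|\hat\Sigma-I\|_{\rm op}$. To bound $\Delta_1$, first omit the centering by $\bar Z$. Symmetrize, condition on the data, and sort the points by $Y_i$. The symmetrized partial sums form a martingale, so Doob's $L^2$ inequality bounds the expected supremum by $4\sqrt{d/n}$. The centering adds at most $\mathbb E\|\bar Z\|\le\sqrt{d/n}$.

For $\Delta_2$, we use Vershynin (2018, Theorem 4.7.1). For an isotropic vector of sub-Gaussian norm $K$, the empirical second moment matrix has expected operator-norm error at most $CK^2(\sqrt{d/n}+d/n)$. The centering adds at most $\mathbb E\|\bar Z\|^2=d/n$. Thus

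$$\mathbb E\Delta_1\le5\sqrt{d/n},\qquad\mathbb E\Delta_2\le C\alpha^{-4}\sqrt{d/n}.\tag{15}$$

*Step 3: The error of $\hat w$.* Suppose that $\Delta_1\le M^*/2$ and $\Delta_2\le1/2$. The eigenvalues of $\hat\Sigma^{-1}$ then lie in $[2/3,2]$. The choice of $\hat\xi$ gives $\|\hat M(\hat\xi)\|\ge M^*/4$, and $\|\hat w\|\ge\frac23\|\hat M(\hat\xi)\|$.

Write $\hat w=(\hat w_1,\hat w_\perp)$. Since $\|\hat\Sigma^{-1}-I\|_{\rm op}\le2\Delta_2$, we have $\|\hat w_\perp\|\le\Delta_1+2\Delta_2\|\hat M(\hat\xi)\|$. Therefore

$$\|\hat w_\perp\|/\|\hat w\|\le6\Delta_1/M^*+3\Delta_2.\tag{16}$$

If either supposition fails, the right side exceeds $1$, so (16) holds in any case. Finally,

$$1-R^2(\hat w)=\frac{\|\hat w_\perp\|^2}{\hat w_1^2/v+\|\hat w_\perp\|^2}\le\frac1\alpha\,\frac{\|\hat w_\perp\|^2}{\|\hat w\|^2}.$$

Combining this with (14)–(16), and absorbing the powers of $1/\alpha$ by (10), proves the theorem. ∎
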